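\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Ge}{\Gamma_{\varepsilon}}
\newcommand{\se}{\sigma_{\varepsilon}^{2}}
\newcommand{\hP}{\widehat{\Pi}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1 :}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{One truncation level per eigenvalue: optimal prediction in linear
regression with functional outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear model $Y=SX+\varepsilon$ with functional outputs, the error of
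the principal component predictor is a random curve, and its risk is the
trace of a covariance operator. Each eigenvalue of this operator has its own
optimal number of components. We ask whether one predictor can reach all
these optima together. For Gaussian noise the answer is yes, up to a universal
constant and a term of order $1/n$, for every design and without knowledge of
the noise covariance. The predictor is a sum of low-rank approximations to
differences of principal component estimates. For Gaussian inputs we then
determine the minimax prediction risk over every class defined by bounds on
singular values, for arbitrary spectra of the input and of the noise. It is
obtained from the risk formula of Crambes and Mas by exchanging a minimum and
a sum. The gain can be a power of $n$, even for Hilbert--Schmidt operators.
With Brownian input and noise, all bounded operators are predicted at the
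scalar rate $n^{-2/3}$, whereas spectral cut-off and ridge regression cannot
beat $n^{-1/2}$.
\end{abstract}

\section{Introduction}

\subsection{The model}

Much of the theory of regression between curves is modelled on the case of a
real output. One regularizes the covariance of the input, tunes one smoothing
parameter, and recovers the rate of the scalar problem. This paper is about a
feature with no scalar counterpart: the prediction error has many directions,
and they call for different amounts of smoothing.

Let $H$ be a separable real Hilbert space of infinite dimension. We observe
independent copies $(X_m,Y_m)_{1\le m\le n}$ of a pair of centered random
elements of $H$ such that
\begin{equation}
Y=SX+\varepsilon , \label{model}
\end{equation}
where $S$ is an unknown bounded operator. Given a new input $X_{n+1}$, we want
to predict $SX_{n+1}$. When $H=L^2([0,1])$, examples are the historical model
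of Malfait and Ramsay (2003) and the concurrent model,
\begin{equation}
Y(t)=\int_0^t\mathcal{S}(s,t)X(s)\,ds+\varepsilon(t),\qquad
Y(t)=g(t)X(t)+\varepsilon(t). \label{examples}
\end{equation}

We write $f\otimes g=\langle g,\cdot\rangle f$. The operator norm is
$\|\cdot\|_\infty$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. The singular
values of a bounded operator, compact or not, are
\[
s_i(A)=\inf\{\|A-F\|_\infty:\ \mathrm{rank}\,F<i\},\qquad i\ge1 .
\]
The covariance operators of $X$ and $\varepsilon$ are
\[
\Gamma=\sum_j\lambda_j\,e_j\otimes e_j,\qquad
\Ge=\sum_l\mu_l\,f_l\otimes f_l ,
\]
with nonincreasing eigenvalues and orthonormal eigenvectors. A bar denotes a
tail sum, as in $\bar\mu_i=\sum_{l\ge i}\mu_l$, and $\se=\tr\Ge$.

\subsection{Estimation}

Set $\Gamma_n=n^{-1}\sum_mX_m\otimes X_m$ and
$\Delta_n=n^{-1}\sum_mY_m\otimes X_m$. Let $(\hl_j,\widehat e_j)$ be the
eigenelements of $\Gamma_n$, and let $\hP_k$ and $\Pi_k$ be the projections on
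the first $k$ eigenvectors of $\Gamma_n$ and $\Gamma$. The principal component
estimates are
\[
\widehat S_0=0,\qquad
\widehat S_k=\Delta_n\sum_{j\le k}\hl_j^{-1}\,\widehat e_j\otimes\widehat e_j .
\]
For Hilbert--Schmidt $S$, Crambes and Mas (2013) identify the leading terms of
$\E\|\widehat S_kX_{n+1}-SX_{n+1}\|^2$ as
\begin{equation}
\se\frac kn+\sum_{j>k}\lambda_j\|Se_j\|^2
=\mathrm{tr}\Big[\frac kn\,\Ge+S\Gamma(I-\Pi_k)S^*\Big]. \label{CM}
\end{equation}
They minimize this expression in $k$, and they obtain a minimax lower bound
from operators of rank one. Formula (\ref{CM}) motivates what follows, but
none of our proofs uses it.

\subsection{One dimension or many}

The optimal $k$ in (\ref{CM}) depends on the noise only through its trace. Yet
the central limit theorem of the same paper shows that the stochastic part of
the error has the whole covariance structure of $\varepsilon$, so that it is
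concentrated in a few directions. The bias may be spread over many. A small
$k$ is then preferable in the few noisy directions, and a large $k$ elsewhere.

To make this precise, consider the empirical covariance operator of the error
curves $\widehat S_kX_m-SX_m$,
\[
\mathcal{E}_k=(\widehat S_k-S)\,\Gamma_n\,(\widehat S_k-S)^* ,
\]
and write $\E_X$ for expectation given the inputs. The best single dimension
has in-sample risk $\min_k\sum_i\E_Xs_i(\mathcal{E}_k)$. Our question is the
following.

\begin{quote}
\emph{Is there a predictor whose risk is of the order of
$\sum_i\min_k\E_Xs_i(\mathcal{E}_k)$, and can any predictor do better?}
\end{quote}

The eigenvectors of $\mathcal{E}_k$ are not observed, they depend on $S$ and
$\Ge$, and they change with $k$. So there is no given basis in which to choose
one dimension per coordinate. Our construction works with ranks and needs no
such basis.

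\subsection{Assumptions}

\textbf{On $S$.} The operator is bounded. Minimax results are stated on the
classes of Definition \ref{classes}.

\medskip\noindent\textbf{On the noise.} It is Gaussian and independent of $X$.
Its covariance is any positive operator of finite trace.

\medskip\noindent\textbf{On the input.} We assume that $\E\|X\|^2<\infty$ and
that $\Gamma$ is injective. Upper bounds at a new input are proved for Gaussian
$X$, and this is stated where it is used. We need no gap, convexity or decay
condition on the eigenvalues, and no relation between $(e_j)$ and $(f_l)$.

\medskip
Throughout, $n\ge56$ and $K=\lfloor n/9\rfloor$. The letters $c$ and $C$ denote
positive universal constants, and subscripts show any dependence on parameters.

\section{Risk bounds}

We begin with the estimate. Let $\widehat\mu_1\ge\widehat\mu_2\ge\dots$ be the
eigenvalues of the residual covariance
\[
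\frac1{n-K}\sum_{m=1}^n(Y_m-\widehat S_KX_m)\otimes(Y_m-\widehat S_KX_m),
\]
and define the thresholds
\[
\omega_{i,k}=\frac{25}{\sqrt n}
\Big(k\,\widehat\mu_{2i-1}+\sum_{l\ge2i-1}\widehat\mu_l\Big)^{1/2}
\mathbf 1_{\{k\ge2i-1\}} .
\]
For an operator $D$, put $[D]_r=PD$, where $P$ projects on the $r$ leading
eigenvectors of $D\Gamma_nD^*$. These are the first principal components of
the curves $DX_1,\dots,DX_n$. Ties are broken by any measurable rule.

\begin{definition}\label{estimate}
For $i\ge1$, let $\widehat k(i)$ minimize over $0\le k\le K$ the criterion
\[
\mathrm{crit}_i(k)=\omega_{i,k}+\max_{k\le l\le K}
\Big(s_{3i-2}\big((\widehat S_l-\widehat S_k)\Gamma_n^{1/2}\big)
-\omega_{i,l}\Big)_+ .
\]
Let $T$ be the smallest integer with $2^T>K$. Put $k_t=\widehat k(2^t)$ for
$t<T$, $k_T=0$ and $r_t=6(2^t-1)$. The spliced estimate is
\[
\widetilde S=\sum_{t=0}^{T-1}
\big[\widehat S_{k_t}-\widehat S_{k_{t+1}}\big]_{r_t+r_{t+1}} ,
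\]
and the predictor is $\widetilde SX_{n+1}$.
\end{definition}

The dimension $\widehat k(i)$ comes from a rule of Goldenshluger--Lepski type
that ignores the $3(i-1)$ largest singular values of each difference. Without
the brackets, the sum would telescope to $\widehat S_{k_0}$. With them, the
passage from $k_{t+1}$ to $k_t$ takes place only in the $r_t+r_{t+1}$ directions
where the two fits differ most. The estimate uses the data alone, and is
computed from $O(n^2)$ singular value decompositions of matrices of size at
most $n$.

\subsection{Mean square prediction error and optimality}

The variance in (\ref{CM}) is shared among the eigenvalues by means of
\begin{equation}
v_{i,k}=\frac{(k-i)\mu_i+\bar\mu_i}{n}\,\mathbf 1_{\{k\ge i\}},
\qquad\text{which satisfy}\quad\sum_{i\ge1}v_{i,k}=\se\frac kn. \label{v}
\end{equation}
These numbers are nonincreasing in $i$ and nondecreasing in $k$. For the bias
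we set $b_{i,k}=s_i\big(S\Gamma_n^{1/2}(I-\hP_k)\big)$. The in-sample risk of
$\widehat S_k$ is then exactly $\sum_i(b_{i,k}^2+v_{i,k})$. Our first result
says that the minimum over $k$ can be taken term by term.

\begin{theorem}\label{oracle}
For any inputs such that $\Gamma_n$ has rank at least $K$,
\[
\E_X\frac1n\sum_{m=1}^n\|\widetilde SX_m-SX_m\|^2\le C\Big(\Phi+\frac{\se}n\Big),
\qquad \Phi=\sum_{i\ge1}\min_{0\le k\le K}(b_{i,k}^2+v_{i,k}).
\]
Moreover $\Phi\le C\sum_{i\ge1}\min_{0\le k\le K}\E_Xs_i(\mathcal{E}_k)$.
\end{theorem}

There is no logarithmic loss, and the remainder $\se/n$ is the variance of a
single component. To see whether more can be gained, we turn to the risk at a
new input, over classes that favour no direction of the output space.

\begin{definition}\label{classes}
For $\alpha\ge0$ and $a=(a_i)$ with $a_1\ge a_2\ge\dots\ge0$, let
\[
\mathcal{C}_\alpha(a)=\{A\Gamma^\alpha:\ s_i(A)\le a_i\text{ for all }i\},
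\qquad
\mathcal{R}_n^*=\inf_{\widehat Y}\sup_{S\in\mathcal{C}_\alpha(a)}
\E\|\widehat Y-SX_{n+1}\|^2 .
\]
The infimum is over all measurable functions $\widehat Y$ of the sample and of
$X_{n+1}$. They may depend on $\Gamma$, $\Ge$, $\alpha$ and $a$.
\end{definition}

The exponent $\alpha$ is the usual source condition. For $\alpha=0$, a constant
sequence gives a ball of bounded operators, and a sequence with finite support
gives a rank constraint. Every Schatten ball is a union of such classes.

Put $\theta_j=\lambda_j^{1+2\alpha}$. The largest value of the bias in
(\ref{CM}) over $\mathcal{C}_\alpha(a)$ is $\sum_ia_i^2\theta_{k+i}$, reached at
$A=\sum_ia_i\,f_i\otimes e_{k+i}$. Hence the best guarantee that (\ref{CM})
offers on this class is $\min_k\sum_i(a_i^2\theta_{k+i}+v_{i,k})$. We compare it
with
\begin{equation}
\Psi_n=\sum_{i\ge1}\ \min_{0\le k\le n/9}\big(a_i^2\theta_{k+i}+v_{i,k}\big).
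\label{Psi}
\end{equation}

\begin{theorem}\label{minimax}
Let $X$ be Gaussian. For all $\Gamma$, $\Ge$, $\alpha$ and $a$,
\[
c\,\Psi_{36n}\le\mathcal{R}_n^*\le C\,\Psi_n .
\]
The lower bound holds for every law of $X$ with covariance $\Gamma$.
\end{theorem}

Thus (\ref{Psi}) is the minimax risk, up to universal factors on the risk and
on the sample size, for any three sequences $(\lambda_j)$, $(\mu_l)$ and
$(a_i)$. The predictor behind the upper bound uses the parameters of the
problem. The next theorem concerns $\widetilde S$, which does not.

\begin{theorem}\label{adaptive}
Let $X$ be Gaussian. Set $\kappa=\lambda_{K+1}+\bar\lambda_{K+1}/n$ and
$\rho_n=\kappa^{1+2\alpha}\sum_{i\le n}a_i^2$. For all $\Gamma$, $\Ge$, $\alpha$
and $a$,
\[
\sup_{S\in\mathcal{C}_\alpha(a)}\E\|\widetilde SX_{n+1}-SX_{n+1}\|^2
\le C_\alpha\Big(\Psi_n+\rho_n
+\frac{\se+a_1^2(\tr\Gamma)^{1+2\alpha}}n\Big).
\]
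The term $\rho_n$ is controlled as follows.
\begin{enumerate}
\item[(i)] If $\lambda_j\le D\lambda_{2j}$ and $\bar\lambda_j\le Dj\lambda_j$
for all $j$, then $\Psi_n+\rho_n\le C_{\alpha,D}\,\mathcal{R}_n^*$.
\item[(ii)] If $\alpha\ge1/2$ or $\sum_ia_i^2<\infty$, then $\rho_n=O(1/n)$ for
every $\Gamma$.
\item[(iii)] If $\alpha=0$ and $a$ is constant, then
$\Psi_n+\rho_n\le C\,\Psi_{\lfloor n/2\rfloor}$ for every $\Gamma$.
\end{enumerate}
\end{theorem}

Under the condition in (i), one predictor is therefore minimax, up to a constant
factor and a term $O(1/n)$, on all the classes and for all noise covariances.
Taking unions, the same holds on every Schatten ball.

\subsection{Rates, and the cost of a single dimension}

We first evaluate (\ref{Psi}) for power laws.

\begin{corollary}\label{rates}
Let $X$ be Gaussian, $\lambda_j\asymp j^{-p}$, $\mu_l\asymp l^{-q}$ and
$a_i\asymp i^{-\gamma}$, with $p,q>1$ and $\gamma\ge0$. Put
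$\beta=p(1+2\alpha)$ and $d=\beta+2\gamma$. Then
\[
\mathcal{R}_n^*\asymp n^{-(d-1)}+
\begin{cases}
n^{-\beta/(\beta+1)} & \text{if }(q-1)\beta+2\gamma>1,\\
n^{-\beta/(\beta+1)}\log n & \text{if }(q-1)\beta+2\gamma=1,\\
n^{-(d-1)/(d+1-q)} & \text{if }(q-1)\beta+2\gamma<1,
\end{cases}
\]
and $\widetilde S$ attains this rate.
\end{corollary}

The rate $n^{-\beta/(\beta+1)}$ is that of one real output under the same source
condition. In the third case the noise is rough, and the exponent depends on its
spectrum, which (\ref{CM}) does not see. The term $n^{-(d-1)}$ comes from the
directions that $n$ inputs leave unexplored.

\begin{remark}
Take $\alpha=\gamma=0$. An arbitrary bounded operator can be predicted at the
scalar rate $n^{-p/(p+1)}$ if and only if
\[
q>1+\frac1p\qquad\text{and}\qquad p\ge\frac{1+\sqrt5}2 .
\]
The second condition is the inequality $p-1\ge p/(p+1)$.
\end{remark}

The predictor $\widehat S_kX_{n+1}$ is a combination of the observed outputs with
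real weights. So is the predictor given by ridge regression, or by any spectral
filter of $\Gamma_n$. The following bound applies to all of them at every fixed
$S$, even if their tuning is chosen with knowledge of $S$.

\begin{proposition}\label{linear}
Let $w_1,\dots,w_n$ be real measurable functions of $X_1,\dots,X_{n+1}$. Then
\[
\E\Big\|\sum_{m=1}^nw_mY_m-SX_{n+1}\Big\|^2\ge
\frac12\sum_{i\ge1}\min\Big\{s_i^2(S\Gamma^{1/2}),\frac{\se}n\Big\}.
\]
\end{proposition}

In the setting of Corollary \ref{rates}, the choice $A=\sum_ia_i\,e_i\otimes e_i$
makes this bound of order $n^{-(d-1)/d}$. It exceeds $\mathcal{R}_n^*$ by a power
of $n$ as soon as $\gamma<1/2$, whatever $p$, $q$ and $\alpha$. Here are three
examples, each with Gaussian input and Brownian noise ($q=2$).

\medskip\noindent\textbf{Concurrent model.} Let $X$ be a Brownian motion, and let
$|g|$ in (\ref{examples}) be bounded above and away from zero. Then $\widetilde S$
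has risk $O(n^{-2/3})$. The predictors of Proposition \ref{linear} have risk at
least of order $n^{-1/2}$.

\medskip\noindent\textbf{Historical model.} Let $X$ have covariance
$1+\min(s,t)$, so that $p=2$ and the range of $\Gamma^{1/2}$ is the Sobolev space
$W^{1,2}$. If $\mathcal{S}$ is $C^1$, then
$S^*h(s)=\int_s^1\mathcal{S}(s,t)h(t)\,dt$ maps $L^2$ boundedly into $W^{1,2}$.
Hence $S=A\Gamma^{1/2}$ with $A$ bounded, and $\widetilde S$ has risk
$O(n^{-4/5})$. For $\mathcal{S}\equiv1$, the operator $S\Gamma S^*$ dominates the
covariance of integrated Brownian motion, whose eigenvalues are of order $i^{-4}$.
Proposition \ref{linear} then gives a lower bound of order $n^{-3/4}$. In this
example $S$ is Hilbert--Schmidt.

\medskip\noindent\textbf{Diagonal operators.} Crambes and Mas attain their uniform
risk bound at $Se_j=L(\varphi(j)/\lambda_j)^{1/2}e_j$. Suppose that
$\lambda_j\asymp j^{-p}$ and $\varphi(j)\asymp j^{-\beta}$ with $\beta>p+1$. Their
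rate is $n^{-(\beta-1)/\beta}$. At the same operator $\widetilde S$ has risk
$O(n^{-\beta/(\beta+1)})$. This agrees with their minimax lower bound, which comes
from other operators of their class, those of rank one.

\subsection{Comparison with existing results - Conclusion}

Principal component methods for functional outputs are studied by Yao, M\"uller
and Wang (2005), Crambes and Mas (2013) and Imaizumi and Kato (2018). Penalized
methods are studied by Lian (2015) and Sun, Du, Wang and Ma (2018). The optimal
rates in this literature concern Hilbert--Schmidt operators and do not involve
the decay of the noise spectrum. Mollenhauer, M\"ucke and Sullivan (2022)
formulate the problem for bounded operators, and derive rates matching those of
scalar regression under Hilbert--Schmidt source conditions. For real outputs, Kim,
Fu, Bartlett, Lee and Wu (2026) show that principal component regression dominates
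all monotone spectral filters. Our results show that with functional outputs this
whole family can be improved by a power of $n$.

The closest work is in operator learning. The idea of regularizing each output
frequency differently appears in Jin, Lu, Blanchet and Ying (2022), with a
prescribed output basis and a Sobolev Hilbert--Schmidt class. Chen and
Sanz-Alonso (2026) find minimax rates for bounded operators between Sobolev spaces,
and the smoothness of the noise already enters their exponent. An adaptive
Bayesian version is given in arXiv:2612.14302. In these two papers the loss is an
operator norm, and the covariances are comparable to Sobolev weights in a known
wavelet basis. De Hoop, Kovachki, Nelsen and Stuart (2023) treat noncompact
operators that are diagonal in a known basis. Here the loss is the prediction
risk, the spectra are arbitrary, and $\widetilde S$ is given no basis on either
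side.

Reduced-rank regression also uses singular values of fitted outputs; see Bunea,
She and Wegkamp (2011), Giraud (2011) and Zheng, Jedra and Proutiere (2025). Wu,
Wong, Liu, Li and Kanade (2019) combine it with a principal component step. These
methods reduce the rank of a single fit, with a threshold set by one noise level.
We reduce the ranks of differences between several fits. To our knowledge, neither
the oracle inequality of Theorem \ref{oracle} nor the formula (\ref{Psi}) has
appeared before.

Several tools are borrowed. The selection rule is modelled on Goldenshluger and
Lepski (2011), whose method was brought to functional regression by Comte and
Johannes (2012). Lemma \ref{splice} adapts the decomposition into pieces of
dyadic rank from the theory of approximation spaces (Pietsch, 1981). The
comparison of $\Gamma$ with $\Gamma_n$ follows ideas of Bartlett, Long, Lugosi and
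Tsigler (2020) and Hucker and Wahl (2022). Proposition \ref{linear} is the
learning curve bound of Opper and Vivarelli (1999), applied to the curves $SX_m$.

Some points remain open. Our assumptions on the distributions are stronger than
those of Crambes and Mas, and our constants are not sharp. In particular the
number $25$ in the thresholds is chosen for the proof and would need calibration
in practice. Outside cases (i) to (iii), we do not know how much of $\rho_n$ is a
necessary price for not knowing $\Gamma$. We have no limit law for
$\widetilde SX_{n+1}$.

\section{Mathematical derivations}

We use the following standard facts about singular values without further comment:
\begin{gather*}
s_{i+j-1}(A+B)\le s_i(A)+s_j(B),\qquad s_{i+j-1}(AB)\le s_i(A)s_j(B),\\
\|AB\|_2^2\le\sum_is_i^2(A)s_i^2(B),\qquad
\sum_{l\ge i}s_l^2(A)=\min_{\mathrm{rank}F<i}\|A-F\|_2^2 .
\end{gather*}
We also use $\sum_t2^tx_{2^t}\le2\sum_ix_i$ for nonincreasing $x_i\ge0$. Let
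$\tau_r(A)$ be the singular value decomposition of $A$ truncated at rank $r$. It
is of the form $PA$ with $P$ a projection, and
$[D]_r\Gamma_n^{1/2}=\tau_r(D\Gamma_n^{1/2})$.

An operator $G:\R^N\to H$ is called a \emph{Gaussian sample of size $N$ and
covariance $\Sigma$} if its columns are independent $\mathcal{N}(0,\Sigma)$
elements. If $U:\R^{N'}\to\R^N$ is a fixed isometry, then $GU$ is a Gaussian sample
of size $N'$ with the same covariance.

Define $\mathbf X:\R^n\to H$ by $\mathbf Xu=n^{-1/2}\sum_mu_mX_m$, and define
$\mathbf Y$ in the same way. Then $\mathbf X\mathbf X^*=\Gamma_n$ and
$\mathbf Y\mathbf X^*=\Delta_n$. Choose an orthonormal basis $(u^j)$ of $\R^n$ with
$\mathbf Xu^j=\hl_j^{1/2}\widehat e_j$, and put
$Z=\sum_{j\le n}(\mathbf Yu^j)\otimes\widehat e_j$. By (\ref{model}),
\begin{equation}
Z=M+W,\qquad M=S\Gamma_n^{1/2},\qquad
\widehat S_k\Gamma_n^{1/2}=Z\hP_k\quad(k\le K), \label{seq}
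\end{equation}
where, given the inputs, the $\sqrt n\,W\widehat e_j$, $j\le n$, are independent
$\mathcal{N}(0,\Ge)$ elements. The operator $\mathbf Y-\widehat S_K\mathbf X$
sends $u^j$ to $Z(I-\hP_K)\widehat e_j$. Therefore
\begin{equation}
\widehat\mu_l=\frac n{n-K}\,s_l^2\big(Z(I-\hP_K)\big). \label{muhat}
\end{equation}

\subsection{Preliminary material}

The first lemma is deterministic. It turns several approximations, each good for
one singular value of the error, into one that is good for their sum.

\begin{lemma}\label{splice}
Let $B,A_0,\dots,A_T$ be operators of finite rank, $r_t=6(2^t-1)$ and
$d_t=s_{r_t+1}(A_t-B)$. Assume that $d_T=0$. Then
\[
\widetilde A=A_T+\sum_{t<T}\tau_{r_t+r_{t+1}}(A_t-A_{t+1})
\quad\text{satisfies}\quad
\|\widetilde A-B\|_2^2\le C\sum_{t<T}2^td_t^2 .
\]
\end{lemma}

\pf{Proof} Write $A_u-A_{u+1}=L_u+R_u$, where $L_u$ is the truncation in the
statement. Then
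\[
\|R_u\|_\infty=s_{r_u+r_{u+1}+1}(A_u-A_{u+1})\le d_u+d_{u+1}.
\]
For every $t\le T$, telescoping from $T$ down to $t$ gives
\[
\widetilde A-B=(A_t-B)+\sum_{u<t}L_u-\sum_{t\le u<T}R_u .
\]
Since $r_t+\sum_{u<t}(r_u+r_{u+1})=2\sum_{u\le t}r_u\le24(2^t-1)$, we obtain
\[
s_l(\widetilde A-B)\le2\sum_{u=t}^Td_u\qquad\text{for all }l>24(2^t-1).
\]
For $t=T$ the right side is zero. Grouping the indices $l$ in consecutive blocks
of length $24\cdot2^t$ yields
\[
\|\widetilde A-B\|_2^2\le96\sum_{t<T}
\Big(\sum_{u=t}^T2^{-(u-t)/2}\,2^{u/2}d_u\Big)^2
\le\frac{96}{(1-2^{-1/2})^2}\sum_{t<T}2^td_t^2 ,
\]
by Young's convolution inequality. \eop

We now quote three results on Gaussian matrices. Let $G_0$ be a $p\times q$
matrix of independent standard normal entries. The first two are in Halko,
Martinsson and Tropp (2011), Propositions 10.1, 10.3 and 10.4.

\begin{enumerate}
\item[(G1)] (Chevet--Gordon inequality with Gaussian concentration.) For a fixed
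matrix $B$ and $x\ge0$,
\[
\PP\big(\|BG_0\|_\infty>\sqrt q\,\|B\|_\infty+\|B\|_2+x\|B\|_\infty\big)
\le e^{-x^2/2}.
\]
\item[(G2)] If $q-p\ge4$ and $x\ge1$, then
\[
\PP\Big(\frac1{s_p(G_0)}\ge\frac{e\sqrt q}{q-p+1}\,x\Big)\le x^{-(q-p+1)}.
\]
\item[(G3)] (Lata{\l}a, van Handel and Youssef, 2018, Theorem 1.1.) Let a symmetric
matrix have independent centered Gaussian entries on and above the diagonal, with
variances $x_{lj}$. Let $x_1^*\ge x_2^*\ge\dots$ be the numbers $\max_jx_{lj}$ in
nonincreasing order. Its expected operator norm is at most
\[
C\max_l\Big(\sum_jx_{lj}\Big)^{1/2}+C\max_l\,(x_l^*\log l)^{1/2}.
\]
\end{enumerate}

If $q\le N$ and $q-p\ge N/2\ge4$, then (G2) and $4e^2<30$ give
$\PP(N/s_p^2(G_0)\ge30x)\le x^{-N/4}$ for $x\ge1$. By integration,
\begin{equation}
\E\big(N/s_p^2(G_0)\big)^{N/8}\le2\cdot30^{N/8}. \label{inverse}
\end{equation}

\begin{lemma}\label{gauss}
Let $G$ be a Gaussian sample of size $N$ whose covariance has eigenvalues
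$\nu_1\ge\nu_2\ge\dots$
\begin{enumerate}
\item[(a)] For $i\ge1$ and $x\ge0$,
\[
\PP\big(s_i(G)>\sqrt{N\nu_i}+\sqrt{\bar\nu_i}+x\sqrt{\nu_i}\big)\le e^{-x^2/2}.
\]
In particular $\E s_i^2(G)\le C(N\nu_i+\bar\nu_i)$.
\item[(b)] Let $N\ge8i$ and let $B:\R^N\to H$ be fixed. Let $\Theta$ be the
smallest number in $[1,\infty]$ such that
\[
N\nu_i\le\Theta\,s_i^2(B+G)\qquad\text{and}\qquad
N\bar\nu_i\le\Theta\sum_{l\ge i}s_l^2(B+G).
\]
Then $\E\,\Theta^{N/8}\le4\cdot60^{N/8}$. In particular $\E\,\Theta\le240$ and
$\PP(\Theta>120)\le4\cdot2^{-N/8}$.
\end{enumerate}
\end{lemma}

\pf{Proof} In the eigenbasis of the covariance, $G$ has entries
$\sqrt{\nu_l}\,g_{lm}$ with independent standard normal $g_{lm}$. For (a), delete
the first $i-1$ rows, apply (G1) to finitely many of the others, and pass to the
limit.

For (b), cut the rows into consecutive blocks of length $2i$, and let $P_h$ be the
projection on block $h\ge1$. The operator $P_hB$ vanishes on a fixed subspace of
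dimension $N-2i$. On that subspace $P_h(B+G)=D_h^{1/2}G_h$, where $D_h$ is the
diagonal matrix of the eigenvalues in the block and $G_h$ is a standard Gaussian
matrix of size $2i\times(N-2i)$. The variable $\Theta_h=N/s_{2i}^2(G_h)$ satisfies
(\ref{inverse}), and
\[
s_l^2\big(P_h(B+G)\big)\ge N\nu_{2i(h-1)+l}/\Theta_h,\qquad1\le l\le2i .
\]
Taking $h=1$ and $l=i$ gives $N\nu_i\le\Theta_1s_i^2(B+G)$.

Assume $\bar\nu_i>0$, since otherwise there is nothing more to prove. Put
$w_h=\sum_{l=i}^{2i}\nu_{2i(h-1)+l}$ and $w=\sum_hw_h$. The first $i-1$ eigenvalues
of block $h+1$ add up to at most $w_h$, so $w\ge\bar\nu_i/2$. If $F$ has rank less
than $i$, so does each $P_hF$. Hence
\[
\|B+G-F\|_2^2\ge\sum_h\sum_{l\ge i}s_l^2\big(P_h(B+G)\big)
\ge N\sum_h\frac{w_h}{\Theta_h}\ge\frac{Nw}{\Theta'},
\qquad\Theta'=\sum_h\frac{w_h}w\Theta_h ,
\]
by Jensen's inequality. By convexity $\Theta'$ also satisfies the moment bound
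(\ref{inverse}). The claim follows from $\Theta\le\max(1,\Theta_1,2\Theta')$. \eop

We record a consequence. From (\ref{v}),
\begin{equation}
k\mu_i+\bar\mu_i\le2n\,v_{i,k}\qquad\text{if }k\ge2i-1. \label{hook}
\end{equation}
So a Gaussian sample $G$ of size $k$ and covariance $\Ge$ satisfies
\begin{equation}
\E s_{2i-1}^2(G)\le Cn\,v_{i,k} \label{noise}
\end{equation}
for all $i$ and $k$, the left side being zero when $k<2i-1$.

The last lemma serves for the lower bound. Call a nonnegative array
$(x_{lj})_{l,j\ge1}$ \emph{admissible} if its row sums and column sums are at most
$2$ and $x_{lj}\le2/\max(l,j)$. Suppose it has finite support, and apply (G3) to the
symmetric dilation of the matrix $(\sqrt{x_{lj}}\,g_{lj})$, where the $g_{lj}$ are
independent and standard normal. For this dilation $x_l^*\le4/l$. By Markov's
inequality there is a universal $C_*\ge1$ such that
\begin{equation}
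\PP\big(\|(\sqrt{x_{lj}}\,g_{lj})\|_\infty^2>C_*\big)\le1/72. \label{adm}
\end{equation}

\begin{lemma}\label{prior}
Let $(x_{lj})$ be admissible, and let $(\pi_{lj})$ be a nonnegative array with the
following two properties.
\begin{enumerate}
\item[(1)] Either $\pi_{lj}\le a_l^2\theta_jx_{lj}$ for all $l,j$, or
$\pi_{lj}\le a_j^2\theta_jx_{lj}$ for all $l,j$.
\item[(2)] Either $\pi_{lj}\le\mu_l/n$ for all $l,j$, or each nonzero row of $\pi$
is constant on its support, which is finite and has at least $2n$ elements.
\end{enumerate}
Then $\mathcal{R}_n^*\ge c\sum_{l,j}\pi_{lj}$, for any law of $X$ with covariance
$\Gamma$.
\end{lemma}

\pf{Proof} By monotone convergence we may assume that $\pi$ has finite support. In
the second case of (2) we do so by keeping finitely many whole rows. Replace $\pi$ by
$\pi/C_*$ and let $V=\sum\pi_{lj}$. Draw $S=A\Gamma^\alpha$ at random, with
\[
A=\sum_{l,j}\theta_j^{-1/2}M_{lj}\,f_l\otimes e_j,\qquad
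M_{lj}\sim\mathcal{N}(0,\pi_{lj})\ \text{independent}.
\]
By (1), the matrix of $A$ is $C_*^{-1/2}$ times a Gaussian matrix with admissible
variances, multiplied on one side by $\mathrm{diag}(a_i)$. Thus (\ref{adm}) gives
$\PP(S\notin\mathcal{C}_\alpha(a))\le1/72$.

Put $\xi_{mj}=\lambda_j^{-1/2}\langle X_m,e_j\rangle$. The outputs are
\[
\langle Y_m,f_l\rangle=\sum_jM_{lj}\xi_{mj}+\langle\varepsilon_m,f_l\rangle .
\]
The posterior law of $(M_{lj})$ is Gaussian. The trace $U$ of its covariance depends
only on the inputs, and $U\le V$.

We claim that $\E U\ge V/2$. In the first case of (2), revealing the other entries
can only reduce the posterior variance of $M_{lj}$. This variance is therefore at
least $(\pi_{lj}^{-1}+\sum_m\xi_{mj}^2/\mu_l)^{-1}$, whose mean is at least
$\pi_{lj}/2$ by Jensen's inequality. In the second case, each row is isotropic on a
space of dimension at least $2n$, and the data involve only $n$ linear forms of it.
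At least half of its variance remains. The claim follows, and it implies
$\PP(U\ge V/4)\ge1/3$.

Let $\widehat Y$ be a predictor, and let $\ell$ be the mean of
$\|\widehat Y-SX_{n+1}\|^2$ over $X_{n+1}$ alone. The random elements
$\xi_{n+1,j}f_l$ are orthonormal in $L^2$, and the coefficients of $SX_{n+1}$ on
them are the $M_{lj}$. Let $\widehat M_{lj}$ be those of $\widehat Y$, which are
functions of the sample. (If $\widehat Y$ is not square integrable in $X_{n+1}$,
then $\ell=\infty$ and we set them to zero.) By Bessel's inequality
$\ell\ge Q=\sum(\widehat M_{lj}-M_{lj})^2$, the sum being over the support of $\pi$.

Given the sample, $Q$ is a sum of squares of Gaussian variables. Its conditional mean
is at least $U$, and its conditional second moment is at most three times the square
of that mean. The Paley--Zygmund inequality gives $Q\ge U/2$ with conditional
probability at least $1/12$. Hence
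\[
\PP\big(\ell\ge V/8,\ S\in\mathcal{C}_\alpha(a)\big)\ge\frac1{36}-\frac1{72},
\]
and the maximal risk of $\widehat Y$ on the class is at least $V/576$. \eop

\subsection{Proofs of the main results}

\pf{Proof of Theorem \ref{oracle}} We condition on the inputs and use (\ref{seq}).
Write $\phi_i=\min_{k\le K}(b_{i,k}^2+v_{i,k})$, which is nonincreasing in $i$, and
$M'=M(I-\hP_K)$. Since $b_{i,k}$ is nonincreasing in $k$,
\begin{equation}
\|M'\|_2^2=\sum_ib_{i,K}^2\le\Phi. \label{tail}
\end{equation}
In the first three steps $i$ is fixed, $j=2i-1$, and
\[
\zeta=\max_{l\le K}\big(s_j(W\hP_l)-\omega_{i,l}\big)_+ .
\]

\emph{Step 1: the selected dimension.} For $k\le l\le K$ we have
\[
Z(\hP_l-\hP_k)=M(I-\hP_k)\hP_l+W\hP_l(I-\hP_k).
\]
The singular value of order $3i-2$ of this operator is thus at most
$b_{i,k}+\omega_{i,l}+\zeta$. The same argument applies to
$Z\hP_k-M\hP_K=W\hP_k-M(I-\hP_k)\hP_K$. We obtain, for all $k\le K$,
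\begin{equation}
\max\big\{\mathrm{crit}_i(k),\ s_{3i-2}(Z\hP_k-M\hP_K)\big\}
\le b_{i,k}+\omega_{i,k}+\zeta. \label{crit}
\end{equation}
Fix $k$ and write $\widehat k=\widehat k(i)$. If $\widehat k\ge k$, then
$b_{i,\widehat k}\le b_{i,k}$ and $\omega_{i,\widehat k}\le\mathrm{crit}_i(k)$, and we
apply (\ref{crit}) at $\widehat k$ and at $k$. If $\widehat k<k$, then
\[
s_{3i-2}\big(Z(\hP_k-\hP_{\widehat k})\big)
\le\mathrm{crit}_i(\widehat k)+\omega_{i,k}\le\mathrm{crit}_i(k)+\omega_{i,k},
\]
and we add the error at $k$. In both cases
\begin{equation}
s_{6i-5}(Z\hP_{\widehat k}-M\hP_K)\le2b_{i,k}+3\omega_{i,k}+2\zeta. \label{GL}
\end{equation}

\emph{Step 2: the thresholds are large enough.} If $j>K$ then $\zeta=0$. Otherwise
apply Lemma \ref{gauss}(b) at index $j$ to $\sqrt n\,Z(I-\hP_K)$, with
$N=n-K\ge8K$. By (\ref{muhat}), on the event $\{\Theta\le120\}$ we have, for
$l\ge j$,
\[
\sqrt n\,\omega_{i,l}\ge\sqrt{5(l\mu_j+\bar\mu_j)}
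\ge2\sqrt{l\mu_j}+\sqrt{\bar\mu_j}.
\]
By Lemma \ref{gauss}(a), $\sqrt n\,s_j(W\hP_l)$ exceeds the last expression by more
than $x\sqrt{\mu_j}$ with probability at most $e^{-l/2}e^{-x^2/2}$. For $l<j$ we have
$s_j(W\hP_l)=0$. Hence
\[
\E_X\,\zeta^2\mathbf 1_{\{\Theta\le120\}}\le\frac{2\mu_j}n\sum_{l\ge1}e^{-l/2}.
\]
On the complementary event we use $\zeta\le\|W\hP_K\|_2$. This variable is
independent of $\Theta$ and has mean square at most $\se$. Since
$\PP(\Theta>120)\le4\cdot2^{-n/9}$,
\begin{equation}
\E_X\,\zeta^2\le C\Big(\frac{\mu_i}n+\frac{\se}{n^2}\Big). \label{zeta}
\end{equation}

\emph{Step 3: the thresholds are not too large.} We have
$s_j(Z(I-\hP_K))\le b_{i,K}+s_i(W(I-\hP_K))$. So (\ref{muhat}) and Lemma
\ref{gauss}(a) give
\[
\E_X\,\widehat\mu_j\le C(b_{i,K}^2+\mu_i+\bar\mu_i/n).
\]
Removing from $Z(I-\hP_K)$ its rows along $f_1,\dots,f_{i-1}$ is a perturbation of
rank less than $i$. Therefore
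\[
\E_X\sum_{l\ge j}\widehat\mu_l\le\E_X\sum_{l\ge i}\widehat\mu_l
\le C\|M'\|_2^2+\bar\mu_i .
\]
Recall that $\omega_{i,k}=0$ for $k<j$. With (\ref{hook}), (\ref{tail}) and $k\le n$,
we get for all $k\le K$
\begin{equation}
\E_X\,\omega_{i,k}^2\le C(b_{i,k}^2+v_{i,k}+\Phi/n). \label{omega}
\end{equation}

\emph{Step 4: splicing.} Apply Lemma \ref{splice} with $B=M\hP_K$ and
$A_t=Z\hP_{k_t}$. Then $\widetilde A=\widetilde S\Gamma_n^{1/2}$. Also $d_T=0$,
because $A_T=0$ and $r_T\ge K$. For $i=2^t$ we have $r_t+1=6i-5$. In (\ref{GL}), take
the value of $k$ that attains $\phi_i$, which depends on the inputs only. By
(\ref{zeta}) and (\ref{omega}),
\[
\E_X\,d_t^2\le C\Big(\phi_{2^t}+\frac\Phi n+\frac{\mu_{2^t}}n+\frac{\se}{n^2}\Big).
\]
Since $\sum_{t<T}2^t\le2K\le n$, this gives
$\E_X\|\widetilde A-M\hP_K\|_2^2\le C(\Phi+\se/n)$. Finally
$\widetilde A=\widetilde A\hP_K$, so that
\[
\frac1n\sum_m\|\widetilde SX_m-SX_m\|^2=\|\widetilde A-M\|_2^2
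=\|\widetilde A-M\hP_K\|_2^2+\|M'\|_2^2 .
\]
The first assertion now follows from (\ref{tail}).

\emph{Step 5: comparison with $\mathcal{E}_k$.} By (\ref{seq}),
$\mathcal{E}_k=W\hP_kW^*+M(I-\hP_k)M^*$. Thus $s_i(\mathcal{E}_k)$ is at least
$b_{i,k}^2$ and at least $s_i^2(W\hP_k)$. Put $i'=\max(1,\lfloor i/8\rfloor)$ and let
$k\ge i$. If $i<8$, the first row and the first column of $W\hP_k$ give
\[
\E_X\,s_1^2(W\hP_k)\ge\max(k\mu_1,\se)/n\ge v_{i,k}/2 .
\]
If $i\ge8$, apply Lemma \ref{gauss}(b) at index $i'$ to $\sqrt n\,W\hP_k$, with
$N=k$ and $B=0$. This operator has at most $k$ nonzero singular values, so
\[
v_{i,k}\le(k\mu_{i'}+\bar\mu_{i'})/n\le2\Theta\,s_{i'}^2(W\hP_k),
\]
and $\E\,\Theta^{-1}\ge1/240$. For $k<i$ we have $v_{i,k}=0$. In all cases
$b_{i,k}^2+v_{i,k}\le C\,\E_Xs_{i'}(\mathcal{E}_k)$. Each value of $i'$ occurs at most
$15$ times, which ends the proof. \eop

For the remaining proofs, set $\psi_i=\inf_{k\ge0}(a_i^2\theta_{k+i}+v_{i,k})$.
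Replacing $k$ by $\min(k,N)$ shows that, for every integer $N\ge0$,
\begin{equation}
\max(\psi_i,\,a_i^2\theta_{N+i})\le\min_{k\le N}(a_i^2\theta_{k+i}+v_{i,k})
\le\psi_i+a_i^2\theta_{N+i}. \label{cap}
\end{equation}
Let $\Xi$ be the $K\times n$ matrix of the scores
$\lambda_j^{-1/2}\langle X_m,e_j\rangle$, $j\le K$. For Gaussian $X$ it has
independent standard normal entries, and (\ref{inverse}) applies to it with $N=n$.

\pf{Proof of Theorem \ref{minimax}} \emph{Upper bound.} Identify the range of $\Pi_K$
with $\R^K$. Put $M_0=S\Gamma^{1/2}$ and $\Xi^+=\Xi^*(\Xi\Xi^*)^{-1}$. By
(\ref{inverse}), $\E\|\Xi^+\|_\infty^2\le C/n$. The least squares fit on the true
scores is
\[
Z_0=\sqrt n\,\mathbf Y\Xi^+=M_0\Pi_K+G_1\Xi^++G_2\Xi^+ ,
\]
where $G_1$ and $G_2$ have columns $\varepsilon_m$ and $S(I-\Pi_K)X_m$. Both are
Gaussian samples independent of $\Xi$. We bound the three terms in turn.

First, for $S\in\mathcal{C}_\alpha(a)$,
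\[
s_{2i-1}^2\big(M_0(I-\Pi_k)\big)\le a_i^2\theta_{k+i},\qquad
\|M_0(I-\Pi_K)\|_2^2\le\sum_ia_i^2\theta_{K+i}\le\Psi_n .
\]
Next, given $\Xi$, the restriction of $G_1$ to the range of $\Xi^+\Pi_k$ is a Gaussian
sample of size $k$. So (\ref{noise}) gives
$\E s_{2i-1}^2(G_1\Xi^+\Pi_k)\le Cv_{i,k}$. Last,
\[
\E\|G_2\Xi^+\|_2^2=\|M_0(I-\Pi_K)\|_2^2\;\E\|\Xi^+\|_2^2\le C\Psi_n .
\]
Since $5i-4\le6i-5$, these bounds imply, for $k\le K$,
\[
\E s_{6i-5}^2(Z_0\Pi_k-M_0\Pi_K)
\le C\big(a_i^2\theta_{k+i}+v_{i,k}+\E s_i^2(G_2\Xi^+)\big).
\]
For $t<T$ let $A_t=Z_0\Pi_k$, where $k$ attains the minimum in (\ref{Psi}) for
$i=2^t$, and let $A_T=0$. Lemma \ref{splice} with $B=M_0\Pi_K$ gives an operator
$\widetilde A=\widetilde A\Pi_K$ such that
$\E\|\widetilde A-M_0\Pi_K\|_2^2\le C\Psi_n$. The predictor
$\widetilde A\Gamma^{-1/2}\Pi_KX_{n+1}$ has risk
\[
\E\|\widetilde A-M_0\Pi_K\|_2^2+\|M_0(I-\Pi_K)\|_2^2\le C\Psi_n .
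\]

\emph{Lower bound.} Define
\[
y_i=\max_{j\ge i}\min(a_i^2\theta_j,\ j\mu_i/n),\qquad
z_i=\min(a_i^2\theta_i,\ \bar\mu_i/n).
\]
We first check that $\psi_i\le2(y_i+z_i)$. If $\mu_i=0$ then $\psi_i=0$. Otherwise let
$k+1$ be the first $j\ge i$ such that $v_{i,j}>a_i^2\theta_j$. For all $j\ge i$ we
have $\min(a_i^2\theta_j,v_{i,j})\le y_i+z_i$. At $j=k+1$ this bounds
$a_i^2\theta_{k+1}$, and hence $a_i^2\theta_{k+i}$. At $j=k$ it bounds $v_{i,k}$,
unless $k=i-1$, in which case $v_{i,k}=0$. This proves the inequality. By (\ref{cap})
with $N=4n$,
\begin{equation}
\Psi_{36n}\le2\sum_iy_i+2\sum_iz_i+\sum_ia_i^2\theta_{4n+i}. \label{three}
\end{equation}
We bound each of the three sums by Lemma \ref{prior}.

For any integers $j_l\ge l$, consider the array
\[
x_{lj}=j_l^{-1}\mathbf 1_{\{j_l/2<j\le j_l\}} .
\]
Its row sums lie in $[1/2,1]$, and $x_{lj}\le1/\max(l,j)$. A nonzero entry in column
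$j$ requires $l\le j_l<2j$, so the column sums are at most $2$. The array is therefore
admissible. Let $j_l$ attain the maximum defining $y_l$, and put $\pi_{lj}=y_lx_{lj}$.
The first alternatives of (1) and (2) hold, so $\mathcal{R}_n^*\ge c\sum_ly_l$.

Now take $j_l=4n+l$ and $\pi_{lj}=a_l^2\theta_{4n+l}\,x_{lj}$. The first alternative
of (1) and the second of (2) hold, so
$\mathcal{R}_n^*\ge c\sum_la_l^2\theta_{4n+l}$.

For the remaining sum, let $J$ be the set of indices with
$\bar\mu_{2j}\ge\bar\mu_j/2>0$, and put
\[
x_{lj}=\frac{\mu_l}{\bar\mu_j}\,\mathbf 1_{\{j\in J,\ l\ge2j\}},\qquad
\pi_{lj}=z_jx_{lj}.
\]
For $l\ge2j$ we have $\bar\mu_j\ge(l-j+1)\mu_l\ge l\mu_l/2$. Thus $x_{lj}\le2/l$, and
the row sums are at most $1$. The sums of the columns in $J$ lie in $[1/2,1]$. The
second alternative of (1) and the first of (2) hold, so
$\mathcal{R}_n^*\ge c\sum_{j\in J}z_j$. If $j\notin J$, then
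$\bar\mu_j\le2(\bar\mu_j-\bar\mu_{2j})\le2j\mu_j$, and hence $z_j\le2y_j$. The lower
bound follows from (\ref{three}). \eop

\pf{Proof of Theorem \ref{adaptive}} \emph{Step 1: comparison of $\Gamma$ and
$\Gamma_n$.} Let $\Theta$ be given by Lemma \ref{gauss}(b) for $\sqrt n\,\mathbf X$, with
$N=n$, $i=K$ and $B=0$. Put
\[
V=\max\Big\{1,\frac{\|\Xi\|_\infty^2}n,
\frac{\|(I-\Pi_K)\mathbf X\|_\infty^2}\kappa\Big\},\qquad
\Lambda=\max\Big\{V,\Theta,\frac n{s_K^2(\Xi)}\Big\}.
\]
By Lemma \ref{gauss}(a), $\E V^r\le C_r$ for every $r>0$. By Lemma \ref{gauss}(b),
(\ref{inverse}) and $n/8\ge7$, we have $\E\Lambda^7\le C$. For $h\in H$, write
$h_1=\Pi_Kh$ and $h_2=h-h_1$. Then
\begin{gather*}
\Lambda^{-1}\|\Gamma^{1/2}h_1\|^2\le\|\Gamma_n^{1/2}h_1\|^2\le V\|\Gamma^{1/2}h_1\|^2,\\
\|\Gamma_n^{1/2}h_2\|^2\le V\kappa\|h\|^2,\qquad
\|\Gamma^{1/2}h_2\|^2\le\kappa\|h\|^2 .
\end{gather*}
The triangle inequality gives the first two of the inequalities
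\begin{equation}
\Gamma\le3\Lambda^2(\Gamma_n+\kappa I),\qquad\Gamma_n\le2V(\Gamma+\kappa I),\qquad
\kappa\le2\Lambda\hl_K. \label{compare}
\end{equation}
The third holds because $\lambda_K\le\Theta\hl_K$ and
$\bar\lambda_K\le\Theta\sum_{l\ge K}\hl_l\le\Theta n\hl_K$. From (\ref{compare}) we
deduce
\begin{equation}
\hl_j\le2V(\lambda_j+\kappa),\qquad\hP_K\Gamma\hP_K\le9\Lambda^3\Gamma_n,\qquad
\|(I-\hP_K)\Gamma^{1/2}\|_\infty^2\le15\Lambda^3\kappa. \label{conseq}
\end{equation}
Write $S=A\Gamma^\alpha$ and $F=\Gamma^\alpha(I-\hP_K)\Gamma^{1/2}$. Since
$\widetilde S=\widetilde S\hP_K$,
\[
(\widetilde S-S)\Gamma^{1/2}=(\widetilde S-S)\hP_K\Gamma^{1/2}-AF .
\]
The variable $\Lambda$ depends on the inputs only. Theorem \ref{oracle} and
(\ref{conseq}) therefore give
\begin{equation}
\E\|\widetilde SX_{n+1}-SX_{n+1}\|^2
\le C\,\E\big[\Lambda^3(\Phi+\se/n)\big]+2\,\E\|AF\|_2^2. \label{transfer}
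\end{equation}
The terms $\phi_i$ of $\Phi$ are nonincreasing, and they vanish for $i>n$.

\emph{Step 2: the case $\alpha\le1/2$.} The map $x\mapsto x^{2\alpha}$ is operator
monotone. By (\ref{compare}), $\Gamma^\alpha=R(\Gamma_n+\kappa I)^\alpha$ with
$\|R\|_\infty^2\le3\Lambda^2$. Hence
\[
b_{2i-1,k}^2\le3\Lambda^2a_i^2(\hl_{k+i}+\kappa)^{1+2\alpha}
\le C\Lambda^4a_i^2(\theta_{k+i}+\kappa^{1+2\alpha}).
\]
Since $v_{2i-1,k}\le v_{i,k}$, it follows that
\[
\Phi\le2\sum_{i\le n}\phi_{2i-1}\le C\Lambda^4(\Psi_n+\rho_n).
\]
The same factorization and (\ref{conseq}) give
$\|F\|_\infty^2\le C\Lambda^6\kappa^{1+2\alpha}$. Moreover $F$ differs from
$\Gamma^{\alpha+1/2}$ by an operator of rank at most $K$, so that
$s_{n+i}^2(F)\le\theta_{n-K+i}\le\theta_{K+i}$. Thus
\[
\|AF\|_2^2\le\sum_ia_i^2s_i^2(F)\le C\Lambda^6\rho_n+\Psi_n .
\]
We insert these bounds in (\ref{transfer}) and use $\E\Lambda^7\le C$.

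\emph{Step 3: the case $\alpha>1/2$.} Put
$R=(\Gamma^\alpha-\Gamma_n^\alpha)\Gamma_n^{1/2}$, so that
$M=A\Gamma_n^{\alpha+1/2}+AR$. Then
$b_{3i-2,k}\le a_i\hl_{k+i}^{\alpha+1/2}+a_1s_i(R)$, and (\ref{conseq}) gives
\[
\Phi\le3\sum_{i\le n}\phi_{3i-2}
\le C_\alpha V^{1+2\alpha}(\Psi_n+\rho_n)+6a_1^2\|R\|_2^2 .
\]
For $0\le u\le1$ we have $1-u^\alpha\le\max(1,\alpha)(1-u)$. Therefore
\[
(x^\alpha-y^\alpha)^2y\le C_\alpha\max(x,y)^{2\alpha-1}(x-y)^2,\qquad x,y\ge0 .
\]
All the $\lambda_j$ and $\hl_l$ are at most $6V\tr\Gamma$. Consequently
\[
\|R\|_2^2=\sum_{j,l}(\lambda_j^\alpha-\hl_l^\alpha)^2\,\hl_l\,
\langle e_j,\widehat e_l\rangle^2
\le C_\alpha(V\tr\Gamma)^{2\alpha-1}\|\Gamma-\Gamma_n\|_2^2 .
\]
The operator $\Gamma_n-\Gamma$ is a mean of independent centered elements of a Hilbert
space, and $\E\|X\|^8\le105(\tr\Gamma)^4$. So
$\E\|\Gamma-\Gamma_n\|_2^4\le C(\tr\Gamma)^4/n^2$. H\"older's inequality with
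exponents $7/3$, $14$ and $2$ now yields
\[
\E\,\Lambda^3\Phi\le C_\alpha\big(\Psi_n+\rho_n+a_1^2(\tr\Gamma)^{1+2\alpha}/n\big).
\]
For the last term of (\ref{transfer}), note that
$\|\Gamma^\alpha\|_2^2\le(\tr\Gamma)^{2\alpha}$, and that $\kappa\le10\,\tr\Gamma/n$
because $n<9(K+1)$. By (\ref{conseq}),
\[
\|AF\|_2^2\le C\Lambda^3a_1^2(\tr\Gamma)^{1+2\alpha}/n .
\]
This proves the risk bound.

\emph{Step 4: the term $\rho_n$.} In case (i) we have
$\kappa\le(1+D)D\lambda_{2K+2}$ and $\sum_{i\le n}a_i^2\le9\sum_{i\le K+1}a_i^2$.
Hence
\[
\rho_n\le C_{\alpha,D}\sum_ia_i^2\theta_{K+i}\le C_{\alpha,D}\Psi_n .
\]
Since $4n+i\le64(K+i)$, we also have $\theta_{K+i}\le C_{\alpha,D}\theta_{4n+i}$. Now
$\sum_i\psi_i\le36\Psi_{36n}$ and $\sum_ia_i^2\theta_{4n+i}\le\Psi_{36n}$. So
(\ref{cap}) gives $\Psi_n\le C_{\alpha,D}\Psi_{36n}$, and Theorem \ref{minimax}
concludes.

Case (ii) follows from $\kappa\le10\,\tr\Gamma/n$. In case (iii),
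\[
\rho_n=a_1^2(n\lambda_{K+1}+\bar\lambda_{K+1})
\le19\,a_1^2\,\bar\lambda_{\lfloor K/2\rfloor+1}\le19\,\Psi_{\lfloor n/2\rfloor},
\]
and $\Psi_n$ is nonincreasing in $n$. \eop

\pf{Proof of Corollary \ref{rates}} The condition of Theorem \ref{adaptive}(i) holds.
With Theorem \ref{minimax} and (\ref{cap}), this gives
\[
\mathcal{R}_n^*\asymp\Psi_n\asymp\sum_i\psi_i+\sum_ii^{-2\gamma}(n+i)^{-\beta}.
\]
If $2\gamma<1$, the last sum is of order $n^{-(d-1)}$. Otherwise both this sum and
$n^{-(d-1)}$ are $O(n^{-\beta}\log n)$, which is negligible compared with
$n^{-\beta/(\beta+1)}$.

The quantity minimized in $\psi_i$ is of order $i^{-d}$ for $k<i$, and of order
$i^{-2\gamma}k^{-\beta}+ki^{-q}/n$ for $k\ge i$. These last two terms are equal when
$k^{\beta+1}=ni^{q-2\gamma}$. Their common value is then
$n^{-\beta/(\beta+1)}i^{-\delta}$, where $\delta=(q\beta+2\gamma)/(\beta+1)$. This
value is at most $i^{-d}$ exactly when that $k$ is at least $i$. Therefore
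\[
\psi_i\asymp\min\big(i^{-d},\ n^{-\beta/(\beta+1)}i^{-\delta}\big).
\]
The three cases of the statement are $\delta>1$, $\delta=1$ and $\delta<1$. In the
last two, the terms of the minimum cross at $i=n^{1/(d+1-q)}$. Summing over $i$ gives
the stated rates. They all dominate $1/n$, so $\widetilde S$ attains them by Theorem
\ref{adaptive}. \eop

\pf{Proof of Proposition \ref{linear}} We may assume $\se>0$. Define $B:\R^n\to H$ by
$Bw=\sum_mw_mSX_m$. Given all the inputs, the risk equals
\[
\|Bw-SX_{n+1}\|^2+\se\|w\|^2
\ge\se\big\langle(BB^*+\se I)^{-1}SX_{n+1},SX_{n+1}\big\rangle ,
\]
the right side being the minimum over $w\in\R^n$. Let $(\eta_i,h_i)$ be the
eigenelements of $S\Gamma S^*$, so that $\eta_i=s_i^2(S\Gamma^{1/2})$ and
$\E\langle BB^*h_i,h_i\rangle=n\eta_i$. For a positive invertible operator $Q$ and a
unit vector $h$, we have $\langle Q^{-1}h,h\rangle\ge1/\langle Qh,h\rangle$. We
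integrate first over $X_{n+1}$ and then apply Jensen's inequality. The risk is at least
\[
\se\sum_i\eta_i\,\E\big\langle(BB^*+\se I)^{-1}h_i,h_i\big\rangle
\ge\sum_i\frac{\se\,\eta_i}{n\eta_i+\se}
\ge\frac12\sum_i\min\Big(\eta_i,\frac{\se}n\Big).
\]
\eop

\begin{thebibliography}{99}

\bibitem{ABL} Adaptive Bayesian learning of linear operators (2026). Preprint,
arXiv:2612.14302.

\bibitem{BLLT} Bartlett, P., Long, P., Lugosi, G. and Tsigler, A. (2020). Benign
overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA} \textbf{117}.

\bibitem{BSW} Bunea, F., She, Y. and Wegkamp, M. (2011). Optimal selection of reduced
rank estimators of high-dimensional matrices. \emph{Ann. Statist.} \textbf{39}.

\bibitem{CS} Chen, J. and Sanz-Alonso, D. (2026). Optimal multiscale learning of linear
operators. arXiv:2606.16913.

\bibitem{CJ} Comte, F. and Johannes, J. (2012). Adaptive functional linear regression.
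\emph{Ann. Statist.} \textbf{40}.

\bibitem{CrM} Crambes, C. and Mas, A. (2013). Asymptotics of prediction in functional
linear regression with functional outputs. \emph{Bernoulli} \textbf{19}.
arXiv:0910.3070.

\bibitem{dH} de Hoop, M., Kovachki, N., Nelsen, N. and Stuart, A. (2023). Convergence
rates for learning linear operators from noisy data. \emph{SIAM/ASA J. Uncertain.
Quantif.} \textbf{11}.

\bibitem{Gi} Giraud, C. (2011). Low rank multivariate regression. \emph{Electron. J.
Stat.} \textbf{5}.

\bibitem{GoL} Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel
density estimation: oracle inequalities and adaptive minimax optimality. \emph{Ann.
Statist.} \textbf{39}.

\bibitem{HMT} Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with
randomness: probabilistic algorithms for constructing approximate matrix
decompositions. \emph{SIAM Rev.} \textbf{53}.

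\bibitem{HW} Hucker, L. and Wahl, M. (2022). A note on the prediction error of principal
component regression in high dimensions. arXiv:2212.04959.

\bibitem{IK} Imaizumi, M. and Kato, K. (2018). PCA-based estimation for functional linear
regression with functional responses. \emph{J. Multivariate Anal.} \textbf{163}.

\bibitem{JLBY} Jin, J., Lu, Y., Blanchet, J. and Ying, L. (2022). Minimax optimal kernel
operator learning via multilevel training. arXiv:2209.14430.

\bibitem{KFBLW} Kim, J., Fu, H., Bartlett, P., Lee, J. and Wu, J. (2026). Principal
component regression dominates all monotone spectral filters for linear regression.
arXiv:2609.39440.

\bibitem{LHY} Lata{\l}a, R., van Handel, R. and Youssef, P. (2018). The dimension-free
structure of nonhomogeneous random matrices. \emph{Invent. Math.} \textbf{214}.

\bibitem{Li} Lian, H. (2015). Minimax prediction for functional linear regression with
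functional responses in reproducing kernel Hilbert spaces. \emph{J. Multivariate Anal.}
\textbf{140}.

\bibitem{MR} Malfait, N. and Ramsay, J. (2003). The historical functional linear model.
\emph{Canad. J. Statist.} \textbf{31}.

\bibitem{MMS} Mollenhauer, M., M\"ucke, N. and Sullivan, T. (2022). Learning linear
operators: infinite-dimensional regression as a well-behaved non-compact inverse
problem. arXiv:2211.08875.

\bibitem{OV} Opper, M. and Vivarelli, F. (1999). General bounds on Bayes errors for
regression with Gaussian processes. \emph{Adv. Neural Inf. Process. Syst.} \textbf{11}.

\bibitem{Pi} Pietsch, A. (1981). Approximation spaces. \emph{J. Approx. Theory}
\textbf{32}.

\bibitem{SDWM} Sun, X., Du, P., Wang, X. and Ma, P. (2018). Optimal penalized
function-on-function regression under a reproducing kernel Hilbert space framework.
\emph{J. Amer. Statist. Assoc.} \textbf{113}.

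\bibitem{WWLLK} Wu, Q., Wong, F., Liu, Z., Li, Y. and Kanade, V. (2019). Adaptive reduced
rank regression. arXiv:1905.11566.

\bibitem{YMW} Yao, F., M\"uller, H.-G. and Wang, J.-L. (2005). Functional linear
regression analysis for longitudinal data. \emph{Ann. Statist.} \textbf{33}.

\bibitem{ZJP} Zheng, F., Jedra, Y. and Proutiere, A. (2025). Near-optimal rank adaptive
inference of high dimensional matrices. arXiv:2510.08117.

\end{thebibliography}

\end{document}
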